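# Horizon-Free Regret with Sharp Constants for Unbounded Bayesian Optimization under Squared Exponential and Matérn Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the search space of Bayesian optimization (BO) is unknown, existing algorithms expand a box over time. Their regret bounds grow with the horizon and contain a waiting time that can be exponential in the distance to the optimum. We revisit the model behind these bounds: a Gaussian process on $\mathbb R^d$ with a known squared exponential or Matérn ($\nu>1$) kernel, Gaussian noise, and unrestricted queries. Such a function has no global maximum, so regret is measured against its maximum on an unknown union of $V$ unit cubes. We bound this regret uniformly over all horizons and find sharp constants as $V\to\infty$. For an explicit $W(V)$, of order $V\sqrt{\ln V}$ up to a power of $\ln\ln V$, our algorithm has regret at most $(e+o(1))W(V)/\delta$ at all times with probability $1-\delta$. The constant $e$ cannot be lowered as $\delta\to0$. For the expected regret, the optimal constant is $e^{\gamma_E}$ when $V$ is unknown and $e^{\gamma_E-1}$ when it is known, where $\gamma_E$ is Euler's constant. We also determine the exact trade-off available when previous tasks supply a possibly wrong prediction of $V$. Finally, we find the optimal exponents of the horizon and of $V$ when evaluations above the target earn no credit.

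**Keywords:** Bayesian optimization · Unknown search space · Gaussian process · Regret bounds · Transfer learning.

## 1 Introduction

Bayesian optimization (BO) maximizes a costly function from noisy evaluations by placing a Gaussian process (GP) prior on it. In applications such as hyperparameter tuning, the region worth searching is often unknown. Nguyen et al. [1] handle this case by running GP-UCB in a box that moves according to previous tasks and widens by order $1/t$ at iteration $t$. Their main theorem bounds the cumulative regret, with high probability, by the cost of the first $T_0$ iterations plus $\tilde O(\sqrt{T\gamma_T})$. Here $T_0$ is the time the box needs to reach the optimum, and $\gamma_T$ is the maximum information gain.

This guarantee leaves two issues. (1) **Waiting time:** the box has width of order $\ln t$, so $T_0$ can be exponential in the distance to the optimum. (2) **Growth with the horizon:** the second term grows at least like $\sqrt T$. Without a lower bound, it is unclear whether either cost is necessary, or how much transfer learning can save.

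The benchmark also needs care. The theorem assumes a stationary prior and an optimum at a finite location. For the kernels it names, however, the sample path is almost surely unbounded on $\mathbb R^d$. We therefore take the optimum to be the maximizer over the unknown bounded search space $\mathcal X$ of the problem statement in [1]. We keep the prior, the noise model, the freedom to query anywhere, and the regret formula.

In this paper, we resolve both issues for the squared exponential (SE) kernel and for Matérn kernels with $\nu>1$, the two families for which [1] gives rates. Our algorithm alternates between enlarging its search space and evaluating the best point found. It eventually finds points better than every point of $\mathcal X$, after which its regret stops growing. We bound the peak of the regret in terms of the volume of $\mathcal X$ alone. For large volumes the constant is optimal at high confidence (Theorem 1) and in expectation (Theorem 2). Theorem 2 also gives the exact value of a predicted volume. Theorem 3 shows that a polynomial improvement remains when better points earn no credit.

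## 2 Related works

Expansion strategies for unknown search spaces appear in [2, 3, 4]. The closest guarantee to [1] is that of Tran-The et al. [2]. With a box of volume $t^a$ and an optimum at distance $D$, they obtain regret $\tilde O(T^{(1+a)/2})$ for the SE kernel after a waiting time of order $D^{d/a}$.

On a fixed known domain, the analysis of GP-UCB [5] has been sharpened to $\tilde O(\sqrt T)$ for smooth kernels [6, 7]. An expected regret of $O(\sqrt T\ln\ln T)$ is known for the SE kernel [8]. The $\Omega(\sqrt T)$ lower bound of [9] requires the queries to stay in the domain, so it does not apply here. Wüthrich et al. [10] study noiseless simple regret on domains too large to explore. Their bounds concern the ratio of the value found to the maximum, whereas our constants depend on lower-order terms of both values.

Regret against a satisfactory level is studied in [11, 12], and horizon-free bounds are known when an attainable level is given [12]. Our level is random and unknown. The choice between a fresh region and the best point so far is familiar from infinite-armed bandits [13]. The constant $e$, and the idea of proving it optimal by averaging over scales, parallel randomized online bidding [14]. The notions of consistency and robustness come from algorithms with predictions [15]. Our treatment of Gaussian maxima uses classical tools [16–20].

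## 3 Preliminaries

Let $f\sim\mathcal{GP}(0,k)$ on $\mathbb R^d$, where $k(x,x')=\kappa(\|x-x'\|)$ and $\kappa(0)=1$. We assume that $k$ is an SE kernel or a Matérn kernel with $\nu>1$, with length scale $\ell$. Then $\kappa$ is positive and decreasing, the paths are $C^1$, and
$$-\ln\kappa(r)\sim(r/\rho)^q\qquad(r\to\infty).$$
Here $(q,\rho)=(2,\sqrt2\ell)$ for the SE kernel and $(q,\rho)=(1,\ell/\sqrt{2\nu})$ for the Matérn kernel. Away from the origin, $x\mapsto\kappa(\|x\|)$ is smooth, and each partial derivative is bounded by $\exp(-(1+o(1))(\|x\|/\rho)^q)$.

A *cell* is a unit cube with integer vertices. For a finite union $A$ of cells, $|A|$ is its volume and $M_A=\max_Af$. With $\omega_d$ the volume of the unit ball, put
$$p(w)=\frac{(-\kappa''(0))^{d/2}}{(2\pi)^{(d+1)/2}}w^{d-1}e^{-w^2/2},\qquad v(w)=\omega_d\rho^d(\ln w)^{d/q},\qquad N(w)=\frac1{p(w)v(w)}.$$
We use four published facts.

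- **(F1)** For a fixed $A$, $\mathbb P(M_A>w)\sim|A|p(w)$ as $w\to\infty$ [16, Theorem 7.1].
- **(F2)** The supremum of a bounded centered Gaussian process with variances at most $\sigma_*^2$ exceeds its mean by $y$ with probability at most $e^{-y^2/2\sigma_*^2}$ [17]. Hence $\mathbb P(\sup_Q\|\nabla f\|_1>y)\le Ce^{-cy^2}$ on a cell $Q$, and $\max_A|f|$ has $L^2$ norm $O(\sqrt{\ln(2|A|)})$.
- **(F3)** Nondecreasing functions of a Gaussian vector with nonnegative covariances are nonnegatively correlated [18].
- **(F4)** For $X\sim\mathcal N(0,\Sigma)$ and Lipschitz $F,G$, we have $\mathrm{Cov}(F(X),G(X))=\int_0^1\mathbb E\langle\Sigma\nabla F(X),\nabla G(X_t)\rangle dt$, where $X_t$ is a $t$-correlated copy of $X$ [19].

Constants $c,C$ may depend on $d$, the kernel, the noise variance, and parameters fixed in context.

## 4 Problem Setting

An algorithm chooses $x_t\in\mathbb R^d$ from past observations and independent randomization. It observes $y_t=f(x_t)+\epsilon_t$, with independent $\epsilon_t\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. It knows $d$, $k$ and $\sigma$, but not the horizon.

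The unknown *search space* $\mathcal X$ is a deterministic union of $V\ge2$ cells, of any shape and location. With $f^*=M_{\mathcal X}$, define
$$R_T=\sum_{t\le T}(f^*-f(x_t)),\qquad R_T^+=\sum_{t\le T}(f^*-f(x_t))_+.$$
Both increase with $\mathcal X$, so our upper bounds cover any compact set contained in $V$ cells. The scale of the regret is
$$W(V)=\frac{V\sqrt{2\ln V}}{v(\sqrt{2\ln V})}.$$
The denominator is asymptotic to $\omega_d\ell^d(\ln\ln V)^{d/2}$ for the SE kernel, and to $\omega_d(\ell\ln\ln V/\sqrt{8\nu})^d$ for the Matérn kernel.

## 5 Designing search spaces for BO

Algorithm 1 works in rounds. Each round adds a patch to the designed search space $\hat{\mathcal X}_n$ and then evaluates the best point found so far. Put $h_n=\max\{3,\sqrt{2\ln n}\}$ and $r_n=\max\{\sqrt d,\kappa^{-1}(\ln h_n/h_n)\}$.

> **Algorithm 1.** For rounds $n=1,2,\dots$:
> 1. **Expand.** Let $P_n$ be the union of the cells contained in the ball $B(z_n,r_n)$. Set $\hat{\mathcal X}_n=P_1\cup\dots\cup P_n$.
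> 2. **Probe.** Evaluate $f$ once at $z_n$, obtaining $y$.
> 3. **Inspect.** If $n=1$ or $y>\frac14\ln h_n$, evaluate each point of $P_n\cap\lceil h_n^4\rceil^{-1}\mathbb Z^d$ a total of $\lceil h_n^8\rceil$ times. Give it a *score* equal to its sample mean minus $h_n^{-2}$.
> 4. **Dwell.** Evaluate the *incumbent*, the point with the best score so far, $m_n$ times. Discard these observations.

### 5.1 Expanding Strategy

Around a peak of height $w$, the conditional mean of $f$ is $w\kappa(r)$ at distance $r$ [17]. One probe can therefore detect a high peak anywhere in its patch, and inspections are rare.

The centers $z_n\in\mathbb Z^d$ may be any deterministic sequence satisfying
$$|\hat{\mathcal X}_n|\sim n\,v(h_n).\tag{1}$$
Since $|P_n|\sim v(h_n)$, disjoint balls suffice. One may also use a set of rounds of density zero to fill the gaps, working outward from a center suggested by previous tasks. Then (1) still holds and the patches eventually cover $\mathbb R^d$.

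### 5.2 Dwelling Strategy

The schedule $(m_n)$ decides how quickly the gains at the incumbent repay the cost of probing. We use one schedule for each notion of regret.

**Schedule I.** Set $m_n=\lceil h_n^2\rceil$.

**Schedule II.** Let $\Theta(w)=w^2N(w)$. Fix $w_0\geq3$ beyond which $N$ is increasing and $(\ln\Theta)'(w)\ge w/2$. Let $\psi$ be the inverse of $\Theta$ on $[w_0,\infty)$, with $\psi(y)=w_0$ for smaller $y$. The parameters are a cap $S\ge1$ and a nondecreasing function $s$ with $c_1t\le s(t)\le c_2t$, where $c_1>0$. Put $w_j=\psi(s(j))$. The $j$-th dwell evaluation is made in round $n(j)$, the first round $n$ in which the best score reaches $w_j$ or $n\ge SN(w_j)$.

**Schedule III.** For a parameter $a\in(0,1)$, set $m_n=\lceil n^{1/a-1}\rceil$.

### 5.3 Regret Analysis

The following theorems hold in the setting of Sections 3 and 4.

**Theorem 1.**

*(a) For every $\delta\in(0,1)$ and $K>e$ there is $V_0$ such that, for every search space of volume $V\ge V_0$, Algorithm 1 with Schedule I satisfies*
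$$\mathbb P\Big(\sup_{T\ge1}R_T\le \frac{K\,W(V)}{\delta}\Big)\ge1-\delta .$$

*(b) For every $K\in(0,e)$ there is $\delta_0>0$ such that, for every $\delta<\delta_0$, every algorithm violates this inequality on hypercubes of arbitrarily large volume. The algorithm may depend on $\delta$.*

*(c) Fix $x\in(0,1)$. As $V\to\infty$, every algorithm, even one that is given $\mathcal X$, satisfies*
$$\mathbb P\big(\sup_TR_T<xW(V)\big)\le x\big(1+\ln(1/x)\big)+o(1).$$

If $\mathcal X$ lies within distance $D$ of the initial box of [1], then $V=O(D^d)$. Part (a) thus replaces both terms of the bound in [1] by $O(D^d\sqrt{\ln D}/\delta)$ for large $D$, with no dependence on $T$. Schedule I uses neither $\delta$ nor $V$. Part (c) shows that the order $W(V)$ is optimal at every confidence level.

We next consider $\bar R=\sup_T\mathbb ER_T$ and put $W_0(V)=e^{\gamma_E-1}W(V)$. Suppose that previous tasks supply a predicted volume $\hat V$. Call $(\alpha,\beta)$ *attainable* if, for every $\varepsilon>0$, some algorithm that is given $\hat V$ has the following guarantees whenever $V$ and $\hat V$ exceed a constant $V_0(\varepsilon)$:

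- $\bar R\le(\beta+\varepsilon)W_0(V)$, whatever the prediction (robustness);
- $\bar R\le(\alpha+\varepsilon)W_0(V)$ if $V=\hat V$ (consistency).

**Theorem 2.**

*(a) As $V\to\infty$, every algorithm, even one that is given $\mathcal X$, has $\bar R\ge(1-o(1))W_0(V)$.*

*(b) Let $0<\alpha\le\beta$. No pair with $\beta<e$ is attainable. For $\beta\ge e$, let $\xi_-\le\xi_+$ be the roots of $e^\xi=\beta\xi$, and let $t_-\le t_+$ be the roots of $t(1+\ln(\beta/t))=\alpha$. Then $(\alpha,\beta)$ is attainable if and only if $\xi_+t_->1$ and the solution of*
$$y'=\ln y,\qquad y(t_-)=\xi_+t_-\tag{2}$$
*satisfies $y(t_+)\ge\xi_-t_+$. Algorithm 1 with Schedule II attains every attainable pair.*

For $\alpha=\beta=e$, the schedule is $s(t)=t$, which uses no prediction. So the optimal expected regret for an unknown volume is asymptotic to $eW_0(V)=e^{\gamma_E}W(V)$.

As $\beta\to\infty$ with $\alpha$ fixed, $\xi_+t_-\to\alpha$, the product $\xi_-t_+$ stays bounded, and $t_+-t_-\to\infty$. Hence every $\alpha>1$ is attainable with a finite $\beta$. Knowing the volume therefore saves exactly a factor $e$. By (a), knowing the location as well saves nothing more at leading order.

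These results let evaluations above $f^*$ offset earlier losses. The last theorem removes that credit.

**Theorem 3.** *Let $a\in(0,1)$.*

*(a) For every $\delta\in(0,1)$ there is $C$ such that, for every search space, Algorithm 1 with Schedule III satisfies with probability at least $1-\delta$*
$$R_T^+\le C\big(T^a\sqrt{\ln(VT)}+V^{1/a}\big)\quad\text{for all }T.$$

*(b) If $0<a'<1/a$ and $C>0$, no algorithm satisfies $\mathbb P\big(R_T^+\le C(T^a+V^{a'})\big)\ge3/4$ for all $T$ and all search spaces.*

Compared with [2], part (a) lowers the exponent of $T$ from $(1+a)/2$ to $a$ at the same exponent of $D$. It also goes below the exponent $1/2$ when $a<1/2$. **Full proofs are given in Appendices A–F.**

## 6 Scope

The constants are asymptotic in $V$ for fixed $d$, and we report no experiments. Algorithm 1 outperforms the maximizer of $\mathcal X$ rather than converging to it. The results therefore do not cover objectives with a true global maximum on $\mathbb R^d$. Previous tasks enter only through deterministic suggestions of a center and a volume. The optimal constant in Theorem 1 for a fixed $\delta$ remains open.

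## Appendix A: Maxima of the prior

The definitions give $p(u+g/u)/p(u)\to e^{-g}$ locally uniformly as $u\to\infty$. For large $u$ they also give
$$\max\Big\{\frac{p(u+g/u)}{p(u)},\frac{N(u)}{N(u+g/u)}\Big\}\le e^{-g/2}\ \ (g\ge0),\qquad \frac{p(u-g/u)}{p(u)}\ge ce^{g/2}\ \ (0\le g\le u^2/2).\tag{3}$$
If $Vp(u)\to\lambda>0$, then $W(V)\sim\lambda uN(u)$.

**Lemma 1.** *Let $u\to\infty$. The sets below are finite unions of cells and may depend on $u$.*

*(a) If $A_1,\dots,A_m$ share no cell and $|A_j|p(u)\to a_j<\infty$, then*
$$\mathbb P(M_{A_j}\le u+g_j/u\text{ for all }j)\to\exp\Big(-\sum_ja_je^{-g_j}\Big).$$
*The probability that $f$ exceeds $u$ on two cells of $A_1$ is at most $a_1^2+o(1)$.*

*(b) For $0\le g\le u^2/2$, we have $\mathbb P(M_A\le u-g/u)\le Ce^{-g/2}/(|A|p(u))$.*

*(c) If $|A|p(u)\to a\in(0,\infty)$, then $u(M_A-u)$ is bounded in $L^2$, and $\mathbb EM_A=u+(\gamma_E+\ln a+o(1))/u$.*

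*Proof.* For each cell $Q$, let $J_Q=\phi_Q(M_Q)$. Here $\phi_Q$ rises linearly from 0 to 1 on an interval of length $u^{-2}$ within $O(1/u)$ of $u$. We claim that
$$\sum_{Q'\ne Q}\mathrm{Cov}(J_Q,J_{Q'})=o(p(u)).\tag{4}$$
Let $u'=u-C/u$ lie below all these intervals. If $Q'$ touches $Q$, then (F1) gives
$$\mathbb EJ_QJ_{Q'}\le2\,\mathbb P(M_Q>u')-\mathbb P(M_{Q\cup Q'}>u')=o(p(u)).$$
Otherwise the cells are at distance $r\ge1$. Applying (F2) to $f(x)+f(x')$ on $Q\times Q'$ gives
$$\mathbb EJ_QJ_{Q'}\le e^{-(u-C)^2/(1+\kappa(1))}\le e^{-cu^2}p(u).$$
This handles the $O(u^{3d})$ cells with $r\le u^3$. For $r>u^3$, replace the cells by finite grids. Each $J$ then has gradient of $\ell_1$ norm at most $u^2$, so (F4) bounds the covariance by $u^4\kappa(r)$. The bound passes to the limit and sums to $O(e^{-cu^3})$. This proves (4).

For (a) we use Newman's covariance argument [20]. Enumerate the cells and put $\Pi_i=\prod_{l<i}(1-J_l)$. Both $-\Pi_i$ and $\Pi_i+\sum_{l<i}J_l$ are nondecreasing in $f$. By (F3),
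$$|\mathrm{Cov}(\Pi_i,J_i)|\le\sum_{l<i}\mathrm{Cov}(J_l,J_i).$$
Telescoping and (4) give $\mathbb E\prod(1-J_Q)=\prod(1-\mathbb EJ_Q)+o(1)$. For $Q\subset A_j$, place the interval immediately to the left, or immediately to the right, of $u+g_j/u$. These two choices sandwich the probability in (a), and both give $\mathbb EJ_Q\sim e^{-g_j}p(u)$. Summing $\mathbb EJ_QJ_{Q'}$ over pairs, with intervals ending at $u$, gives the second assertion.

For (b), use intervals starting at $w=u-g/u$, and apply (4) at level $w$. The sum $\sum_{Q\subset A}J_Q$ has mean asymptotic to $|A|p(w)$ and variance at most $2|A|p(w)$. It vanishes when $M_A\le w$. Now apply Chebyshev's inequality and (3).

For (c), a union bound and (3) give an exponential upper tail for $u(M_A-u)$. Part (b) gives an exponential lower tail down to $M_A=u/2$. The event $M_A\le u/2$ has probability $O(e^{-u^2/4})$, and its contribution is controlled by Cauchy–Schwarz, since $M_A\ge f(x)$ for a fixed $x\in A$. So the mean converges to that of the Gumbel limit in (a). ∎

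Part (b) also shows that $\sup_{\mathbb R^d}f=\infty$ almost surely.

## Appendix B: What Algorithm 1 finds

Draw the noise for all possible probes and inspections in advance. The scores then do not depend on the schedule. After round $n$, let $\hat b_n$ be the best score and $b_n$ the true value of the incumbent. Put $B_n=M_{\hat{\mathcal X}_n}$.

Define the overhead $D_i$ of round $i$ as
$$D_i=|f(z_i)|\mathbf 1\{|f(z_i)|>\ln h_i\}+\sum_{x\text{ evaluated in inspection }i}(1+|f(x)|),$$
where repetitions are counted. An inspection has at most $h_i^C$ evaluations. For $i>1$, $D_i$ is nonzero with probability at most $Ce^{-c\ln^2h_i}$. Hölder's inequality gives $\|D_i\|_2=O(h_i^{-3})$, so $\sum_i\mathbb ED_i/i<\infty$. Kronecker's lemma and Minkowski's inequality give
$$\sum_{i\le n}D_i=o(n)\quad\text{almost surely and in }L^2.\tag{5}$$

Fix $S\ge1$. For a level $u\to\infty$, write
$$N=N(u),\quad n_1=\lceil N/u^3\rceil,\quad n_2=\lceil SN\rceil,\quad \Delta=(\ln u)^{3/2},\quad X_n=u(B_n-u).$$
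For $n_1\le n\le n_2$ we have $h_n^2=u^2+O(\ln u)$, and (1) gives $|\hat{\mathcal X}_n|p(u)\sim n/N$. Noninteger round indices are rounded up. Call a probability *negligible* if it is $O(u^{-K})$ for every $K$.

**Lemma 2.** *Outside an event of negligible probability:*

*(i) every score above $u/2$, in any round, is at most the true value of its point;*

*(ii) $X_{n_1}\ge-\Delta$, and $\hat b_n\ge B_n-7u^{-2}$ for $n_1\le n\le n_2$.*

*Proof.* Call round $i$ *regular* if $\|\nabla f\|_1\le h_i^2$ on $P_i$ and all its sample means are within $h_i^{-2}$ of the true values. By (F2), it is irregular with probability at most $h_i^Ce^{-ch_i^4}$, which is at most $i^{-2}$ for large $i$. We may therefore assume that all rounds $i>e^u$ are regular. Scores in regular rounds are at most the true values. The earlier rounds contain at most $e^uu^C$ grid points, so a union bound excludes a score above $u/2$ among them. This proves (i).

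Lemma 1(b) gives $\mathbb P(X_{n_1}<-\Delta)\le Cu^3e^{-\Delta/2}$, which is negligible. By a union bound, we may also assume that no patch $P_i$ with $i<\sqrt N$ reaches $u-\Delta/u$.

For $\sqrt N\le i\le n_2$, the round is regular and $0.7u\le h_i\le1.1u$. If its patch reaches $u-\Delta/u$, some grid point $x$ has $f(x)\ge w:=u-\Delta/u-3u^{-2}$. For a fixed grid point $x$, condition on a value $f(x)\ge w$. The probe is then Gaussian with variance at most $1+\sigma^2$ and mean at least $w\kappa(r_i)\ge\frac12\ln h_i$. It fails to trigger an inspection with probability at most $e^{-c\ln^2u}$. Summing over rounds and grid points bounds the probability of any such failure by
$$n_2u^Ce^{-w^2/2}e^{-c\ln^2u}\le u^Ce^{\Delta-c\ln^2u},$$
which is negligible. Thus, for $n_1\le n\le n_2$, the patch attaining $B_n$ is inspected. It produces a score of at least $B_n-3h_i^{-2}\ge B_n-7u^{-2}$. ∎

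**Lemma 3.** *Let $n^*$ be the first round with $\hat b_n\ge u$, capped at $n_2$. There are numbers $\varepsilon_S$, tending to 0 as $S\to\infty$, such that as $u\to\infty$,*
$$\mathbb En^*\le(1+o(1))N,\qquad \mathbb Eb_{n^*}\ge u+(1-\varepsilon_S-o(1))/u.$$

*Proof.* Lemmas 1 and 2 give $\mathbb P(n^*>tN)\to e^{-t}$ for $0<t<S$. Integrating over $t$ proves the first bound.

Fix $g>0$. Split $\hat{\mathcal X}_{n_2}$ into blocks of cells added during $\eta N$ consecutive rounds, where $S/\eta$ is an integer. By Lemma 1(a), the probability that the first block exceeding $u$ also exceeds $u+g/u$ tends to
$$\sum_{l=0}^{S/\eta-1}e^{-l\eta}\big(1-e^{-\eta e^{-g}}\big).$$
Outside probability $S\eta+o(1)$, no block has two cells exceeding $u$, and $B_{n_1}<u$. Lemma 2 then shows that $n^*$ is the round in which the first such cell is added. It also gives $b_{n^*}\ge u+g/u-7u^{-2}$. Letting $\eta\to0$ and applying Fatou's lemma over $g$, we obtain
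$$\liminf\mathbb E[u(b_{n^*}-u)_+]\ge1-e^{-S}.$$

On the event of Lemma 2, $u(b_{n^*}-u)_-\le(X_{n_2})_-+7/u$. By Lemma 1, $\mathbb E(X_{n_2})_-$ tends to the mean negative part of a Gumbel variable shifted by $\ln S$. This mean vanishes as $S\to\infty$. The exceptional event contributes $o(1)$ by Cauchy–Schwarz and (F2). ∎

## Appendix C: What any algorithm can find

For $I\subset\{1,\dots,d\}$, let $\partial_I$ differentiate once in each coordinate of $I$. For $r\ge1$, put $\bar\kappa(r)=\max_I\sup_{\|x\|\ge r}|\partial_I\kappa(\|x\|)|$. For $r<1$, put $\bar\kappa(r)=\infty$. At a level $w$, define the exposure of a cell and the exposed volume by
$$\chi_t(Q)=w^2\ln w\sum_{i\le t}\bar\kappa(\mathrm{dist}(x_i,Q))^2,\qquad U_t=\sum_Q\min\{1,\chi_t(Q)\}.$$
The exposed volume is subadditive over groups of queries. As $w\to\infty$:

- **(U1)** one query contributes at most $(1+o(1))v(w)$;
- **(U2)** at most $m$ queries in a single cell contribute at most $C\ln^d(mw)$.

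For (U1), count the cells within distance $(1+\eta)\rho(\ln w)^{1/q}$ of the query. A cell at a larger distance $r$ contributes at most $e^{-c_\eta r^q}$, and these terms sum to $o(1)$. Then let $\eta\to0$. The same argument with radius $C\ln(mw)$ proves (U2).

**Lemma 4.** *Let $\tau$ be a bounded stopping time of any algorithm. The expected number of cells with $M_Q>w$ that contain one of $x_1,\dots,x_\tau$ is at most $(1+o(1))p(w)\,\mathbb EU_\tau$. The $o(1)$ term, as $w\to\infty$, is uniform in the algorithm and in $\tau$.*

*Proof.* Let $\mathcal F_t$ be generated by the randomization and the first $t$ observations. Fix $Q$, and let $\theta$ be the first $t\ge0$ with $t=\tau$ or $\chi_{t+1}(Q)>1$. This is a stopping time, because $x_{t+1}$ is $\mathcal F_t$-measurable. A visit to $Q$ by time $\tau$ implies $\theta<\tau$. Both $\mathbb P(\theta<\tau)$ and $\mathbb E\chi_\theta(Q)$ are at most $m_Q:=\mathbb E\min\{1,\chi_\tau(Q)\}$.

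*The posterior tail.* Given $\mathcal F_\theta$, write $f=\mu_\theta+\tilde f$, where $\mu_\theta$ is the posterior mean. The process $\tilde f$ is centered Gaussian with covariance $k-\Sigma$, where
$$\Sigma(x,x')=\mathbf k(x)^\top(\mathbf K+\sigma^2\mathbf I)^{-1}\mathbf k(x').$$
Here $\mathbf K$ and $\mathbf k$ are the Gram matrix and kernel vector of the first $\theta$ queries. On $Q$ we have $\Sigma(x,x)\le1/(\sigma^2w^2\ln w)$.

Adding an independent process with covariance $\Sigma$ to $\tilde f$ restores the prior law. Evaluate the added process at a maximizer of $\tilde f$ on $Q$. By Chebyshev's inequality, it exceeds $-\eta/w$ with probability $1-o(1)$, for any fixed $\eta>0$. Hence, uniformly in $y$,
$$\mathbb P\big(\max_Q\tilde f>y\mid\mathcal F_\theta\big)\le(1+o(1))\,\mathbb P(M_Q>y-\eta/w).$$
Moreover, $\mathbb P(M_Q>w-z)\le(1+o(1))p(w)e^{wz}$ uniformly in $z\ge0$. This follows from (F1) when $w-z\ge\sqrt w$, and otherwise the right side exceeds one. With $\bar\mu=\sup_Q|\mu_\theta|$, we obtain
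$$\mathbb P(M_Q>w\mid\mathcal F_\theta)\le(1+o(1))p(w)e^{\eta+w\bar\mu}.\tag{6}$$

*The posterior mean.* The first $\theta$ queries are at distance at least one from $Q$, so $\mu_\theta$ is smooth on $Q$. Iterating $\sup_{[0,1]}|h|\le\int_0^1(|h|+|h'|)$ over the coordinates gives $\bar\mu\le\sum_I\int_Q|\partial_I\mu_\theta|$. By Jensen's inequality,
$$\cosh(w\bar\mu)\le2^{-d}\sum_I\int_Q\cosh\big(\lambda\,\partial_I\mu_\theta(x)\big)dx,\qquad\lambda=2^dw.$$
Fix $I$ and $x\in Q$. The Cholesky factorization of $\mathbf K+\sigma^2\mathbf I$ writes $Y=\partial_I\mu_\theta(x)$ as a stopped sum of standard Gaussian innovations with predictable coefficients. The sum of the squared coefficients is
$$\langle Y\rangle=\partial_I\mathbf k(x)^\top(\mathbf K+\sigma^2\mathbf I)^{-1}\partial_I\mathbf k(x)\le\frac{\chi_\theta(Q)}{\sigma^2w^2\ln w}.$$
In particular, $\lambda^2\langle Y\rangle\le1$ for large $w$. Optional stopping gives $\mathbb E[\cosh(\lambda Y)e^{-\lambda^2\langle Y\rangle/2}]=1$. Therefore
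$$\mathbb E[\cosh(\lambda Y)-1]\le e^{1/2}\,\mathbb E\big[1-e^{-\lambda^2\langle Y\rangle/2}\big]\le Cm_Q/\ln w.$$

Finally, $e^z\le1+\eta+C_\eta(\cosh z-1)$ for $z\ge0$. Integrating (6) over $\{\theta<\tau\}$ yields
$$\mathbb P(\theta<\tau,\ M_Q>w)\le(1+o(1))p(w)e^\eta\big(1+\eta+C_\eta'/\ln w\big)m_Q.$$
Sum over $Q$ and let $\eta\to0$. ∎

For a level $u$, put $N=N(u)$ and $\bar T=\lceil Nu^3\rceil$. Call a query *low* if $f(x_t)\le\sqrt u$. Let $NL_t$ be the number of low queries among the first $t$. Define
$$Z_t=u\big(\max_{i\le t}f(x_i)-u\big),\qquad \tau_g=\max\{0\le t\le\bar T:Z_t\le g\},\qquad L(g)=L_{\tau_g},$$
with $Z_0=-\infty$.

**Lemma 5.** *Fix $g\in\mathbb R$ and $x>0$. As $u\to\infty$, uniformly over algorithms:*

*(a) $\mathbb E(Z_t-g)_+\le(1+o(1))e^{-g}\,\mathbb EL_t+o(1)$, uniformly in $t\le\bar T$;*

*(b) $\mathbb P(\tau_g<\bar T,\ L(g)<x)\le e^{-g}\,\mathbb E\min\{L(g),x\}+o(1)$.*

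*Proof.* By Lemma 4 at level $\sqrt u$ and (U1), the queries up to $\bar T$ that are not low occupy at most $Nu^Ce^{-u/2}$ cells in expectation. By (U2), their expected contribution to the exposed volume at any level in $[u-1,u+1]$ is $o(N)$. This remains true if each is repeated $u^9$ times.

(a) For $g\le g'\le u$, Lemma 4 and (U1) now give
$$\mathbb P(Z_t>g')\le(1+o(1))\frac{p(u+g'/u)}{p(u)}\big(\mathbb EL_t+o(1)\big).$$
For $g'>u$, they give the bound $2\bar T/N(u+g'/u)\le Cu^3e^{-g'/2}$. Integrate over $g'$ using (3).

(b) The first crossing of a level is not observable, so we add audits. After each query with $y_t>u/2$, repeat it $\lceil u^8\rceil$ times. The original algorithm ignores these repetitions. Measure exposure at level $w=u+g/u-2u^{-2}$ and fix $\eta>0$. Stop at the first of three events:

- an audit mean exceeds $w+u^{-2}$, which we call a success;
- the exposed volume reaches $(x+\eta)Nv(u)$;
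- the $\bar T$ original queries and their audits are complete.

With probability $1-o(1)$, all audit means are accurate to within $u^{-2}$. With probability $1-o(1)$, query $\tau_g+1$ also triggers an audit if it is made and $\tau_g<\bar T$, since its noise is independent of $f$ and the past. On these events the run contains at most $NL(g)$ low original queries.

An audit of a low query requires noise above $u/4$. Such audits add at most $\bar Tu^9e^{-cu^2}=o(N)$ evaluations in expectation. The exposed volume $U$ at stopping therefore satisfies
$$\frac{U}{Nv(u)}\le(1+o(1))L(g)+o_{\mathbb P}(1).$$
By (U1), this ratio is also at most $x+\eta+o(1)$ surely. Its mean is thus at most $\mathbb E\min\{L(g),x\}+\eta+o(1)$.

On the event in (b), outside probability $o(1)$, the volume rule is not triggered and the run ends in success. A visited cell then has $M_Q>w$. Apply Lemma 4, use $p(w)\sim e^{-g}p(u)$, and let $\eta\to0$. ∎

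## Appendix D: Proof of Theorem 1

**Part (a).** Let $Vp(u)=1$ and $G=u(f^*-u)$, so that $W(V)\sim Nu$. Fix $\varepsilon\in(0,1/2)$. By (5), there is an almost surely finite $K_\varepsilon$, not depending on $\mathcal X$, such that for all $n$,
$$1+\ln h_n+\sum_{i\le n}D_i\le\varepsilon(n-1)+K_\varepsilon .$$
The probes and inspections of the first $n$ rounds cost at most $\sum_{i\le n}(f^*+\ln h_i)+(1+|f^*|)\sum_{i\le n}D_i$. An unfinished dwell costs at most the larger of zero and its full cost. Consequently,
$$\sup_TR_T\le(1+|f^*|)K_\varepsilon+\sum_{i\ge1}(E_i)_+,\qquad E_i=f^*+\ln h_i+\varepsilon(1+|f^*|)+m_i(f^*-b_i).$$

Work on the event of Lemma 2, intersected with $\{|G|\le\Delta,\ X_{n_2}\ge G+3\}$. By Lemma 1(a), its probability tends to one as $V\to\infty$ and then $S\to\infty$. There are three ranges of rounds.

- For $i<n_1$, (F2) gives $\max_{i<n_1}|b_i|=O_{\mathbb P}(u)$. These rounds contribute $O_{\mathbb P}(n_1u^3)=o_{\mathbb P}(Nu)$.
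- For $i>n_2$, we have $b_i\ge f^*+2.5/u$ and $m_i\ge h_i^2\ge0.99u^2$. Since $\ln h_i\le h_i^2/(2u)$, this gives $E_i<0$.
- For $n_1\le i\le n_2$, we have $m_i=u^2+O(\ln u)$, $b_i\ge B_i-7u^{-2}$ and $X_i\ge-\Delta$. Hence $(E_i)_+\le u(a+G-X_i)_+$, where $a=1+2\varepsilon$.

By Lemma 1(b), $\mathbb E\min\{(X_i)_-,\Delta\}\le C+2\ln(N/i)$ for $n_1\le i\le N$. The rounds $n_1\le i<\eta N$ therefore contribute $Nu\cdot O_{\mathbb P}(\eta\ln(1/\eta))$. Take $S/\eta$ to be an integer. As $X_i$ is nondecreasing, the remaining rounds contribute at most
$$(1+o(1))Nu\cdot\eta\sum_{l=1}^{S/\eta}(a+G-X_{l\eta N})_+.\tag{7}$$

We now identify the limit, allowing any overlap between $\mathcal X$ and the patches. Split each block of Lemma 3 into its cells inside and outside $\mathcal X$. Along a subsequence, the volumes of these pieces, multiplied by $p(u)$, converge.

Take a Poisson process on $[0,\infty)\times\mathbb R$ with intensity $dt\,e^{-g}dg$, and let $\zeta(t)$ be its highest mark over $[0,t]$. By Lemma 1(a), $(G,(X_{l\eta N})_l)$ converges in law to $(G_\infty,(\zeta(l\eta))_l)$. Here $G_\infty$ is the highest mark over a deterministic set of length one, chosen to match the limiting overlaps. Since $\zeta$ is nondecreasing, the limit of (7) divided by $Nu$ is at most $\Psi(a+G_\infty)$, where
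$$\Psi(g)=\int_0^\infty(g-\zeta(t))_+\,dt.$$
By scaling, $\Psi(g)$ has the law of $e^g\Psi(0)$. Also,
$$\mathbb E\Psi(0)=\int_{-\infty}^0\int_0^\infty e^{-te^{-y}}dt\,dy=1.$$

The Mecke formula [21] computes the mean of a sum over Poisson points by inserting one point and integrating against the intensity. Inserting a point can only decrease $\Psi$. Hence
$$\mathbb P(\Psi(a+G_\infty)\ge x)\le\int_{\mathbb R}e^{-g}\,\mathbb P\big(e^{a+g}\Psi(0)\ge x\big)dg=\frac{e^a}{x}.$$
Let $\eta\to0$, $S\to\infty$ and $\varepsilon\to0$. Along every sequence of search spaces with $V\to\infty$, we obtain
$$\limsup\mathbb P\big(\sup_TR_T>xW(V)\big)\le e/x.$$
Taking $x=K/\delta$ proves (a).

**Part (b).** Suppose that an algorithm satisfies the inequality of (a) on all large hypercubes, with $K<e$. Fix a large $b$ and put $\bar y=e^{b+\sqrt b}$. Put $x=K/\delta$ and $K'=Ke^{\bar y/x}$. For $u\to\infty$, define the nondecreasing function
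$$\Phi(g)=\frac1{Nu}\max_{0\le T\le\bar T}\sum_{t\le T}\big(u+g/u-f(x_t)\big).$$

*Step 1: tail bounds for $\Phi$.* Fix $0<y\le\bar y$ and take the largest hypercube with $xW(V)\le yNu$. Then $Vp(u)\to y/x$. Translate this hypercube to infinity with $u$ fixed. Since $\kappa\to0$, the finite-dimensional laws of $f$ and of its translate become independent. By approximation, the same holds for the first $\bar T$ evaluations and $f^*$.

The assumed guarantee therefore gives $\mathbb P(\Phi(G)>y)\le\delta$, where $G$ has the law of $u(f^*-u)$ and is independent of $\Phi$. By Lemma 1(a), the distribution function of $G$ converges uniformly to $\exp(-(y/x)e^{-g})$. On $g\ge0$, the density of this limit is at least $(y/x)e^{-y/x}e^{-g}$. Since $\Phi$ is monotone,
$$\int_0^\infty\mathbb P(\Phi(g)>y)e^{-g}dg\le\frac{K'}y+o(1),\qquad \mathbb P(\Phi(g)>y)\le\frac{K'e^g}y+o(1)\quad(g\ge0).\tag{8}$$

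*Step 2: a pathwise inequality.* For $g\ge0$, take $T=\tau_{g+1}$ in the definition of $\Phi$. This gives
$$\Phi(g)\ge(1-u^{-1/2})L(g+1)+\frac1{Nu^2}\sum_{\substack{t\le\bar T\text{ not low}\\ Z_t\le g+1}}(g-Z_t).$$
For $z\le b+1$, direct integration gives
$$\int_{\max\{0,z-1\}}^b(g-z)e^{-g}dg\ge-(b+1-z)e^{-b}.$$
Also, $Nu^2\Phi(b+1)\ge\sum_{t\le\tau_{b+1}}(b+1-Z_t)$, and every term of this sum is nonnegative. Together these yield
$$\int_0^b\Phi(g)e^{-g}dg+e^{-b}\Phi(b+1)\ge(1-u^{-1/2})\int_0^bL(g+1)e^{-g}dg.\tag{9}$$

*Step 3: expectations.* Let $\mathcal E=\{\Phi(b+2)\le\bar y\}$ and $\pi=\mathbb P(\mathcal E^c)$. By (8), $\pi\le K'e^{2-\sqrt b}+o(1)$. Integrate the first bound of (8) over $y\in[1,\bar y]$, and the second over $y\in[e^b,\bar y]$. The left side of (9), restricted to $\mathcal E$, then has mean at most
$$2+K'\big(b+(1+e)\sqrt b\big)+o(1).$$

On $\mathcal E$ we have $\tau_{b+1}<\bar T$ for large $u$, since otherwise $\Phi(b+2)\ge u$. Fix $g\le b+1$ and put $m=e^{-g}\,\mathbb E\min\{L(g),be^g\}$. Lemma 5(b) and Markov's inequality give $1-\pi-m/b\le m+o(1)$. Hence
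$$e^{-g}\,\mathbb E[\mathbf 1_{\mathcal E}L(g)]\ge m-b\pi\ge\frac{(1-\pi)b}{b+1}-b\pi-o(1).$$
Restrict (9) to $\mathcal E$, take expectations, and let $u\to\infty$ using Fatou's lemma. With $\pi_b=K'e^{2-\sqrt b}$, we obtain
$$2+K'\big(b+(1+e)\sqrt b\big)\ge eb\Big(\frac{(1-\pi_b)b}{b+1}-b\pi_b\Big).$$
Choose $b$ so large that this fails for every $K'\le(K+e)/2$. Then choose $\delta_0$ so small that $K'\le(K+e)/2$ whenever $\delta<\delta_0$. This is a contradiction.

**Part (c).** Let $Vp(u)=1$, $x'>x$ and $\eta>0$. Suppose that $G>g+\eta$. If $\tau_g=\bar T$, the regret at time $\tau_g$ is at least $\eta Nu^2$. If $L(g)\ge x'$, it is at least $(x'-o(1))Nu$. Lemmas 1(a) and 5(b) therefore bound the probability in (c) by
$$\exp(-e^{-g-\eta})+x'e^{-g}+o(1).$$
Take $e^{-g}=\ln(1/x)$, and let $x'\downarrow x$ and $\eta\downarrow0$. ∎

## Appendix E: Proof of Theorem 2

For a nondecreasing $s:(0,\infty)\to[0,\infty)$, define
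$$\mathcal R_s(\lambda)=\sup_{t>0}\Big\{s(t)+\int_0^t\ln\frac{\lambda}{s(t')}\,dt'\Big\}.$$
We show that this functional describes the regret of every algorithm from below and that of Schedule II from above. We then solve the resulting deterministic problem.

**Step 1: lower bound.** Consider any sequence of algorithms, with $u\to\infty$ and $\Theta=Nu^2$. Put
$$s_u(t)=\mathbb EL_{\lfloor t\Theta\rfloor},\qquad \Gamma_u(t)=\frac1{Nu}\,\mathbb E\sum_{j\le t\Theta}(f(x_j)-u).$$
For $g$ in a bounded set, each query satisfies
$$f(x_j)-u\le\frac{g+(Z_j-g)_+}u-(1-o(1))u\,\mathbf 1\{j\text{ is low}\}.$$
By Lemma 5(a), every fixed step function $g$ on $[0,t]$ gives
$$\Gamma_u(t)\le\int_0^t\big(g+(1+o(1))e^{-g}s_u\big)dt'-(1-o(1))s_u(t)+o(1).\tag{10}$$

If $e^{\gamma_E-1}Vp(u)\to\lambda$, then $W_0(V)\sim\lambda Nu$, and Lemma 1(c) gives
$$\frac{\mathbb ER_{\lfloor t\Theta\rfloor}}{Nu}=t(1+\ln\lambda)-\Gamma_u(t)+o(1).\tag{11}$$
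Suppose that $\bar R/W_0(V)$ is bounded for one such sequence of volumes. Then $\Gamma_u(t)$ is bounded below for each $t$. Taking $g\equiv\ln(2t)$ in (10) shows that $s_u(t)$ is bounded. By Helly's theorem, $s_u$ converges pointwise along a subsequence to a nondecreasing $s$.

In (10), approximate $g=\ln(s+\eta)$ by step functions and let $\eta\to0$. This gives $\limsup\Gamma_u(t)\le\int_0^t(1+\ln s)-s(t)$. By (11), for every $\lambda>0$ and the corresponding volumes,
$$\liminf\bar R/W_0(V)\ge\mathcal R_s(\lambda)/\lambda.\tag{12}$$
Since $\mathcal R_s(1)\ge s(1)-\ln s(1)\ge1$, part (a) follows.

If $(\alpha,\beta)$ is attainable, take $\varepsilon\to0$ and $\hat V\to\infty$ with $\hat V/V_0(\varepsilon)\to\infty$. Choose $u$ by $e^{\gamma_E-1}\hat Vp(u)=1$. Then (12) produces an $s$ with
$$\mathcal R_s(1)\le\alpha,\qquad\mathcal R_s(\lambda)\le\beta\lambda\quad\text{for all }\lambda>0.\tag{13}$$

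**Step 2: upper bound.** Run Schedule II. The estimates in this step are uniform over $s$ with given $c_1,c_2$. Because $(\ln\Theta)'(w)\sim w$,
$$\psi(y')^2-\psi(y)^2=(2+o(1))\ln(y'/y)\quad(y,y'\to\infty).\tag{14}$$
The choice of $w_0$ also gives $\psi(y')-\psi(y)\le4\ln(y'/y)/\psi(y')$ for all $0<y\le y'$.

Fix a large $T$ and put $u=w_T$, so that $uN=s(T)/u$. The first $T$ evaluations occur in rounds up to $n(T)\le n_2$. They omit at most as many of the first $T$ dwell evaluations as there are probe and inspection evaluations in those rounds. Thus
$$\sum_{t\le T}(u-f(x_t))\le\sum_{j\le T}(u-b_{n(j)})+\sum_x\big(u+|f(x)|+(B_{n_2}-u)_+\big),$$
where $x$ ranges over those probe and inspection evaluations. By (5), Lemma 1(c) and Lemma 3, the last sum has mean at most $(1+o(1))uN$.

Apply Lemma 3 at each level $w_j$. Use (14) for $j\ge\eta T$ and the bound following it for $j<\eta T$, and let $\eta\to0$. This gives
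$$\mathbb E\sum_{t\le T}f(x_t)\ge T\psi(T)+\frac1{\psi(T)}\Big[\int_0^T\Big(1+\ln\frac{s(t)}T\Big)dt-s(T)-(\varepsilon_S+o(1))T\Big].\tag{15}$$

For a volume $V$, put $\lambda_V=e^{\gamma_E-1}\Theta(u_V)$, where $Vp(u_V)=1$. Writing $\lambda=\lambda_V$, we have
$$W_0(V)\sim\lambda/\psi(\lambda),\qquad \mathbb Ef^*=\psi(e\lambda)+o(1/\psi(\lambda)).$$
Take $S$ large enough that $\varepsilon_S\le1$. Then (15) gives, for all $T$,
$$\mathbb ER_T\le T(\psi(3\lambda)-\psi(T))+CT/\psi(T)+C_S,$$
where $C$ does not depend on $S$. For small $\eta$ and large $\lambda$, this is negative when $T\ge\lambda/\eta$. It is $O(\eta\ln(1/\eta))\lambda/\psi(\lambda)$ when $T\le\eta\lambda$. For the remaining $T$, (14) and (15) give
$$\mathbb ER_T\le\frac{\mathcal R_s(\lambda)+(\varepsilon_S+o(1))\lambda/\eta}{\psi(\lambda)}.$$
Choosing $\eta$ small and then $S$ large, we obtain, for all large $V$,
$$\bar R\le\big(\mathcal R_s(\lambda_V)/\lambda_V+\varepsilon\big)W_0(V).$$

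Now suppose that $s$ satisfies (13) and $c_1t\le s(t)\le c_2t$. Given $\hat V$, use the function $t\mapsto\lambda_{\hat V}s(t/\lambda_{\hat V})$. It has the same $c_1,c_2$, and its functional is $\lambda_{\hat V}\mathcal R_s(\lambda/\lambda_{\hat V})$. Hence $(\alpha,\beta)$ is attainable.

**Step 3: solving (13).** A solution must be positive, with $\ln s$ integrable near zero. Define
$$F_1(t)=\alpha+\int_0^t\ln s(t')\,dt',\qquad F_2(t)=\int_0^t\ln\frac{\beta s(t')}{t'}\,dt'.$$
Minimizing $\beta\lambda-t\ln\lambda$ over $\lambda$ shows that (13) is equivalent to $s\le\min\{F_1,F_2\}$. The difference $F_1-F_2=\alpha-t(1+\ln(\beta/t))$ is nonpositive exactly on $[t_-,t_+]$, and it vanishes at both endpoints.

*Necessity.* Monotonicity gives $s(t)/t\le1+\ln(\beta s(t)/t)$, so $\xi=\sup_ts(t)/t$ is finite. Then $s(t)\le F_2(t)\le t\ln(\beta\xi)$, whence $\xi\le\ln(\beta\xi)$. This forces $\beta\ge e$ and $F_2(t)\le\xi_+t$.

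The positive function $z=F_2/t$ satisfies $tz'\le\ln(\beta z)-z$ almost everywhere. The right side is negative and increasing on $(0,\xi_-)$. If $z$ entered this interval, it would eventually reach zero. Hence $F_2(t)\ge\xi_-t$, and in particular $s$ is unbounded.

Finally, $F_1'\le\ln F_1$ and $F_1(t_-)\le\xi_+t_-$. If $\xi_+t_-\le1$, then $s\le F_1\le1$ after $t_-$, a contradiction. So $\xi_+t_->1$, and comparison with (2) gives
$$y(t_+)\ge F_1(t_+)=F_2(t_+)\ge\xi_-t_+.$$

*Sufficiency.* Set $s(t)=\xi_+t$ up to $t_-$. Let $s=y$ on $[t_-,t_+]$, and continue with $s'=\ln(\beta s/t)$. On the middle interval, $s$ increases because $y>1$. After $t_+$, the ratio $s/t$ stays between $\xi_-$ and $\max\{\xi_+,y(t_+)/t_+\}$, so $s'\ge\xi_->0$.

Thus $s$ is increasing and lies between two positive multiples of $t$. By construction, $s=F_1$ on $[t_-,t_+]$ and $s=F_2$ elsewhere. Hence $s=\min\{F_1,F_2\}$, and (13) holds. ∎

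## Appendix F: Proof of Theorem 3

**Part (a).** Enlarging $\mathcal X$ if necessary, assume that $V$ exceeds a large constant. Let $Vp(u)=1$. For suitable $S$ and $C$, the following hold together with probability at least $1-\delta$:

- the event used in the proof of Theorem 1(a);
- $\max_{i\le n_1}|b_i|\le Cu$;
- $\sum_{i\le n}D_i\le Cn$ for all $n$.

A dwell evaluation then adds at most $Cu$ to $R_T^+$ before round $n_1$. It adds at most 1 from round $n_1$ to round $n_2$, and nothing afterward. The total is at most $C(un_1^{1/a}+n_2^{1/a})\le CV^{1/a}$.

By time $T$, the algorithm has begun $n\le CT^a$ rounds. Their probes and inspections cost at most $Cn(u+\ln h_n)\le CT^a\sqrt{\ln(VT)}$.

**Part (b).** Choose $a<a_1<a_2<a_3<1/a'$ and let $T\to\infty$. Stop the algorithm at time $T$, or once it has visited $m=\lceil T^{a_1}\rceil$ cells, assigning each query to one cell. By (U2), the exposed volume is $O(m\ln^dT)$ at each of the levels
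$$w'=\sqrt{(a/a')\ln T},\qquad w''=\sqrt{2a_2\ln T}.$$
Lemma 4 and Markov's inequality show that, with probability $1-o(1)$, fewer than $m/2$ visited cells exceed $w'$, and none exceeds $w''$.

Take search spaces $\mathcal X'$ and $\mathcal X''$ of volumes $\lceil T^{a/a'}\rceil$ and $\lceil T^{a_3}\rceil$. By Lemma 1, with probability $1-o(1)$ their maxima exceed $w'+1$ and $w''+1$, respectively.

If $m$ cells are visited, then $R_T^+\ge m/2$ for $\mathcal X'$. Otherwise $R_T^+\ge T$ for $\mathcal X''$. For large $T$, each of these exceeds the proposed bound for its search space. So at least one of the two bounds fails with probability $1-o(1)$, and they cannot both hold with probability $3/4$. ∎
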